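\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumptions}{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hPsi}{\widehat{\Psi}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Exact growth conditions for the block empirical likelihood test\\ of posterior classification probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

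\begin{document}
\maketitle

\begin{abstract}
El Kolei and Marbac validate a model-based clustering by splitting the sample into blocks of size $n^\rho$ and computing on each block an empirical likelihood ratio with $p=n^\kappa$ constraints. All blocks share one estimator, which converges at rate $n^{-\tau}$. Their main theorem approximates the joint distribution function of these ratios by that of independent chi-square variables. It requires $\tau>1/3$, $\rho>2/3$ and $\kappa<\rho/6$. For $\tau\le1/2$ and under any moment condition of order at least four, we determine, up to its boundary, the set of exponents for which this approximation is guaranteed. For a bounded basis it is $3\kappa/2<\rho<2\tau-\kappa/2$. Thus every polynomial rate of estimation is allowed, and in parametric models $\kappa$ can approach $1/2$ instead of $1/6$. No rate in supremum norm is needed. The approximation calibrates the maximum statistic, but it does not suffice for the sum and Kolmogorov--Smirnov statistics. For these we prove a stronger approximation and find its exact range, which is $1/3+\kappa<\rho<4\tau-1-\kappa$ for a bounded basis. The proofs condition on the data and rest on a Berry--Esseen bound for empirical likelihood under sampling without replacement.

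\noindent\textbf{keywords:} Clustering; Empirical likelihood; Finite population sampling; Goodness-of-fit; Growing dimension; Nuisance parameters.
\end{abstract}

\section{Introduction}

A fitted mixture model gives each observation a vector of posterior classification probabilities. El Kolei and Marbac \cite{EM} proposed to validate a clustering by testing whether this vector has the distribution that the model predicts. They compare a growing number $p$ of its functional moments with their fitted values by empirical likelihood \cite{Owen}. To absorb the error made in estimating the model, they follow Braun \cite{Braun}. The estimator is computed once, the sample is split into $B$ blocks, and one statistic $Y_b$ is computed on each block.

Their Theorem~1 states that the distribution function of $(Y_1,\dots,Y_B)$ is uniformly close to that of $B$ independent $\chi^2_p$ variables. With blocks of size $n^\rho$, $p=n^\kappa$ and an estimation error of order $n^{-\tau}$ at every observation, its assumptions imply
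\[
\tau>1/3,\qquad 2/3<\rho<2\tau,\qquad \kappa<\rho/6 .
\]
This excludes slowly converging nonparametric estimators and allows few constraints. Five tests are then derived from the theorem. They use the maximum, the sum, and the Kolmogorov--Smirnov (KS), Cram\'er--von Mises (CvM) and Anderson--Darling (AD) statistics of the $Y_b$.

More is known about a single empirical likelihood ratio computed from $m$ independent observations. Its standardized version is asymptotically normal for $p=o(m^{1/3})$ by \cite{HMV}, and for $p$ close to $m^{1/2}$ by \cite{CPQ}. Peng and Schick \cite{PS} treat estimated constraints. Recently, Shen and Xu \cite{SX} reached $p=o((m/\ln m)^{2/3})$ for sub-Gaussian estimating functions evaluated at the true parameter. For the squared norm of a sum of independent isotropic vectors with bounded coordinatewise fourth moments, Naumov et al.\ \cite{NSSU} obtained the error bound $O(p/m)$, in the line of \cite{BG}. None of these results gives the joint distribution of the $Y_b$. The common estimator makes the $Y_b$ dependent, and their number diverges, so errors that vanish for one block may accumulate.

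In this paper we find the exact range of the theorem of \cite{EM}, for all the moment conditions considered there. For a bounded basis the results are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & Range of the exponents & Possible rates\\
\hline
Joint distribution function, as stated in \cite{EM} & $\max(2/3,6\kappa)<\rho<2\tau$ & $\tau>1/3$\\
Joint distribution function and maximum test & $3\kappa/2<\rho<2\tau-\kappa/2$ & $\tau>0$\\
Sum, KS, CvM and AD tests & $1/3+\kappa<\rho<4\tau-1-\kappa$ & $\tau>1/3$\\
\hline
\end{tabular}
\end{center}
Counterexamples show that no exponent in the second line can be improved, and that none in the third line can be improved for the sum and KS tests. They also show that Theorem~1 of \cite{EM} has to be supplemented by the condition $\rho+\kappa/2<2\tau$, and that its conclusion does not imply the validity of the sum and KS tests.

The main idea is to condition on the data, so that only the split is random. The estimator then ceases to be a source of dependence, and each block is a sample without replacement from a finite population whose mean is slightly off zero. For such a sample we prove a chi-square approximation whose error is essentially of order $1/m$ in the sample size and quadratic in the mean, with explicit dependence on $p$ and without Cram\'er's condition (Proposition~\ref{prop}). Several of the techniques are borrowed. Low frequencies of the characteristic function are handled by Stein's exchangeable pairs, and tails by a bound of Fang and Koike \cite{FK}. For high frequencies we combine the classical symmetrization of quadratic forms (see \cite{BG}) with hypercontractivity, as was done for subgraph counts by Berkowitz \cite{Berk} and by Sah and Sawhney \cite{SS}.

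Section~\ref{sec:proc} recalls the procedure, and Section~\ref{sec:theo} states the results. Section~\ref{sec:prac} draws their consequences for tuning, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\paragraph{Notations.}
The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{sp}$ and $\|\cdot\|_F$. The $\chi^2_p$ distribution function is $G$, and $Y^\dagger=\max_bY_b$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. As in random matrix theory, $U\prec V$ or $U=O_\prec(V)$ means that, for every $a>0$, $|U|\le n^aV$ w.o.p. These statements are uniform in all indices, so polynomially many of them can be combined. If $U$ and $V$ are bounded by a power of $n$ and $V\ge1/n$, the relation $U\prec V$ passes to moments and to conditional expectations.

\section{The block goodness-of-fit procedure}\label{sec:proc}

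\subsection{Posterior probabilities and null hypothesis}

Let $X_1,\dots,X_n$ be independent copies of $X$. Consider a mixture model $g_\theta=\sum_{k=1}^K\pi_kf_k$ whose parameter $\theta$ may be infinite-dimensional. The vector of posterior probabilities is $c_\theta(x)=(\pi_kf_k(x)/g_\theta(x))_{k\le K}$. Given a vector $\varphi_p$ of $p$ functions on the simplex, put
\[
\Psi_p(x;\theta)=\varphi_p(c_\theta(x))-\E_{g_\theta}[\varphi_p(c_\theta(X))].
\]
Let $\widehat\theta$ be an estimator of a target $\theta^\star$, and write
\[
\Psi_i=\Psi_p(X_i;\theta^\star),\qquad \hPsi_i=\Psi_p(X_i;\widehat\theta),\qquad \Xi_i=\hPsi_i-\Psi_i .
\]
The null hypothesis $\mathcal H_0$ says that $c_{\theta^\star}(X)$ has the same distribution under $g_{\theta^\star}$ as under the true law of $X$. It implies $\E\Psi_1=0$.

\subsection{Empirical likelihood on blocks}

For a finite family $(x_i)_{i\in S}$ of vectors, let
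\[
\cY((x_i)_{i\in S})=2\sup_\lambda\sum_{i\in S}\ln(1+\lambda^\top x_i)\in[0,\infty],
\]
where $\lambda$ ranges over the vectors that make every $1+\lambda^\top x_i$ positive. This is the dual form of the empirical likelihood ratio statistic for a zero mean \cite{Owen}. It is invariant under invertible linear maps of the $x_i$.

The set $\{1,\dots,n\}$ is split into blocks $S_1,\dots,S_B$ of given sizes $n_1,\dots,n_B$, uniformly at random and independently of the data and of $\widehat\theta$. The block statistics are $Y_b=\cY((\hPsi_i)_{i\in S_b})$, and $\hF_B$ denotes their empirical distribution function. If $\widehat\theta$ is a symmetric function of the observations, a deterministic split gives $(Y_1,\dots,Y_B)$ the same distribution, so that case is covered too.

\section{Asymptotic behavior of the block statistics}\label{sec:theo}

\subsection{Joint distribution of the empirical likelihood ratios}

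\begin{assumptions}\label{ass}
There are constants $q\ge4$, $r\ge0$, $0<\tau\le1/2$, $0<\rho<1$ and $\kappa>0$ such that:
\begin{enumerate}
\item The eigenvalues of $\E[\Psi_1\Psi_1^\top]$ are bounded and bounded away from zero, uniformly in $p$.
\item $\E\|\Psi_1\|^q=O(p^{q/2+r})$.
\item $\|\frac1n\sum_i\Xi_i\|=O_\Pb(p^{1/2}n^{-\tau})$, \ $\|\frac1n\sum_i\Xi_i\Xi_i^\top\|_{sp}=o_\Pb(1)$ \ and \ $\frac1n\sum_i\|\Xi_i\|^q=O_\Pb(p^{q/2+r})$.
\item $p\asymp n^\kappa$, and $n_b\asymp n^\rho$ uniformly in $b$.
\end{enumerate}
\end{assumptions}

Put $s=2r/(q-2)$ and $\omega=(q+2r)/(q-2)$. Three things can go wrong. First, the origin may fail to lie well inside the convex hull of a block. This is prevented by
\begin{equation}\label{eq:hull}
\omega\kappa<\min(\rho,\,2\tau-\kappa).
\end{equation}
Second, $Y_b$ has a finite-sample bias of order up to $p^{2+s}/n_b$. Third, estimation shifts $Y_b$ by up to $n_bpn^{-2\tau}$. Relative to the standard deviation $\sqrt{2p}$, these two errors have orders $n^{-\gamma_1}$ and $n^{-\gamma_2}$, where
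\[
\gamma_1=\rho-(3/2+s)\kappa,\qquad \gamma_2=2\tau-\rho-\kappa/2 .
\]
We set $\gamma=\min(\gamma_1,\gamma_2)$.

\begin{remark}
We compare these conditions with those of \cite{EM}, where $q$ and $r$ are called $q_0$ and $r_0$.
\begin{itemize}
\item There, each coordinate of $\Psi_1$ has $q$th moment $O(p^r)$. This implies item~2.
\item There, the estimation error satisfies $\max_i\|\Xi_i\|=O_\Pb(p^{1/2}n^{-\tau})$ with $\kappa<2\tau$. This implies item~3, in which the rate bears only on the average error.
\item There, $\kappa(1+r/q)<\rho/6$ and $\rho<2\tau$. Since $\omega$ and $3/2+s$ are at most $4(1+r/q)$, this implies \eqref{eq:hull} and $\gamma_1>0$. It does not imply $\gamma_2>0$, but Theorem~\ref{thm:sharp} shows that this condition cannot be dropped.
\end{itemize}
\end{remark}

\begin{theorem}\label{thm:main}
Suppose that $\mathcal H_0$, Assumptions~\ref{ass} and \eqref{eq:hull} hold.
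\begin{itemize}
\item[(i)] If $\gamma>0$, then
\begin{equation}\label{eq:kol}
\sup_{t\in\mathbb R^B}\Big|\Pb(Y_1\le t_1,\dots,Y_B\le t_B)-\prod_{b=1}^BG(t_b)\Big|\longrightarrow0 .
\end{equation}
\item[(ii)] If $\gamma>(1-\rho)/2$, then on an extension of the probability space there are $B$ independent $\chi^2_p$ variables whose empirical distribution function $\hF^0_B$ satisfies, for some $c>0$,
\begin{equation}\label{eq:strong}
\sqrt B\,\|\hF_B-\hF_B^0\|_\infty=O_\Pb(n^{-c}).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}[Sketch of proof]
We fix the data and reveal the blocks one at a time. While at least $n^{1-\epsilon}$ observations remain, the conditional distribution function of the next $Y_b$ is within $n^{3\epsilon-\gamma}$ of $G$, and its tails have vanishing relative error. Multiplying conditional probabilities gives (i), and a sequential quantile coupling gives (ii). The last blocks form a fraction $n^{-\epsilon}$ of the total and are controlled by revealing them first. The details are in Appendix~\ref{app:main}.
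\end{proof}

\subsection{Level of the five tests}

The maximum test rejects when $G(Y^\dagger)^B>1-\alpha$. The sum test rejects when $\sum_bY_b$ exceeds the $(1-\alpha)$-quantile of $\chi^2_{pB}$. The other three tests compare
\[
\mathrm{KS}=\sqrt B\,\|\hF_B-G\|_\infty,\qquad
\mathrm{CvM}=B\int(\hF_B-G)^2dG,\qquad
\mathrm{AD}=B\int\frac{(\hF_B-G)^2}{G(1-G)}\,dG
\]
with the $(1-\alpha)$-quantiles of their classical limit laws.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:main}(i), the maximum test has asymptotic level $\alpha$. Under those of Theorem~\ref{thm:main}(ii), all five tests have asymptotic level $\alpha$.
\end{corollary}

\subsection{Necessity of the growth conditions}

\begin{theorem}\label{thm:sharp}
Fix $q,r,\tau,\rho,\kappa$, the dimensions $p$ and the block sizes as in Assumptions~\ref{ass}. In each case below there are a two-component mixture model, bases $\varphi_p$ and estimators that satisfy $\mathcal H_0$ and Assumptions~\ref{ass} and have the stated property.
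\begin{itemize}
\item[(i)] If \eqref{eq:hull} fails or $\gamma<0$, the supremum in \eqref{eq:kol} and the level of the maximum test tend to one.
\item[(ii)] If \eqref{eq:hull} holds and $0<\gamma<(1-\rho)/2$, the levels of the sum and KS tests tend to one.
\end{itemize}
In these examples, every coordinate of $\Psi_1$ has $q$th moment $O(p^r)$, and all coordinates of all the $\Xi_i$ are $O(n^{-\tau})$.
\end{theorem}

\begin{example}
Take $\tau=0.4$, $q=8$ and $r=1$. Both $(\rho,\kappa)=(0.78,0.06)$ and $(\rho,\kappa)=(0.7,0.05)$ are allowed in \cite{EM}. For the first pair $\gamma=-0.01$, so \eqref{eq:kol} can fail. For the second pair $\gamma=0.075<(1-\rho)/2$, so \eqref{eq:kol} holds and yet the KS test can reject a true model with probability tending to one. In both cases the estimator can be taken to minimize an empirical loss, as it does in \cite{EM}; see Remark~\ref{rem:M}.
\end{example}

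\section{Consequences for practical implementation}\label{sec:prac}

Suppose that $\|\Psi_i\|^2$ and $\|\hPsi_i\|^2$ are $O(p)$, as for a uniformly bounded basis or for normalized indicators of equiprobable cells. Then $r=0$, $q$ is arbitrary, and \eqref{eq:hull} follows from $\gamma>0$ when $q$ is large. This gives the table of the introduction.

\subsection*{Size of the blocks and number of constraints}
For the maximum test, the choice $\rho=3\tau/2$ allows every $\kappa<\tau$. For the other tests, the choice $\rho=2\tau-1/3$ allows every $\kappa<2\tau-2/3$. When $\tau=1/2$, these bounds on $\kappa$ are $1/2$ and $1/3$.

\subsection*{Slowly converging estimators}
If $\tau\le1/3$, then $\gamma<(1-\rho)/2$ for all $\rho$ and $\kappa$. The maximum test can still be calibrated, but the same tuning cannot guarantee the level of the sum and KS tests.

\subsection*{Simulated moments}
Suppose that the expectation in $\Psi_p$ is approximated with $n^\xi$ draws from the fitted model, independently of the split. This adds a common vector of norm $O_\Pb(p^{1/2}n^{-\xi/2})$ to the $\Xi_i$. The results then hold with $\min(\tau,\xi/2)$ in place of $\tau$. In particular, $n$ draws always suffice.

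\section{Conclusion}\label{sec:concl}

We have identified the growth rates under which block empirical likelihood ratios with a common estimator can be treated as independent chi-square variables. There are two ranges, according to whether the test looks at the largest ratio or aggregates all of them.

The necessity statements concern the worst case allowed by Assumptions~\ref{ass}, and a particular model may behave better. We have not treated the boundaries $\gamma=0$ and $\gamma=(1-\rho)/2$, nor necessity for the CvM and AD tests. Choosing $\rho$ and $\kappa$ within the admissible range so as to maximize power remains open.

\appendix
\section{Proof of the main results}\label{app:main}

We first state two technical results, which are proved in Appendix~\ref{app:tech}.

Let $x_1,\dots,x_N\in\mathbb R^p$ be deterministic, with $N\le n$. Let $S$ be a simple random sample of size $m$, that is, a uniform $m$-element subset of $\{1,\dots,N\}$. For a function $k$ of $x$, put
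\[
Pk=\frac mN\sum_{i=1}^Nk(x_i),\qquad \hP k=\sum_{i\in S}k(x_i),
\]
so that $\E\hP k=Pk$. Define
\[
h(x)=\|x\|^2,\qquad \nu=Px,\qquad D=Ph^2+\|\nu\|^2+pm/N .
\]

\begin{proposition}\label{prop}
Fix $c\in(0,1)$. Suppose that, for some $\ell>0$ which may depend on $n$,
\begin{equation}\label{eq:pop}
P(xx^\top)=I,\quad p\ge n^c,\quad D\le n^{-c}\sqrt p,\quad \ell(1+\|\nu\|^2)\le n^{-c},\quad P(h\one_{h>\ell})\le n^{-c}.
\end{equation}
Then there is $c'>0$, depending only on $c$, such that for large $n$ the distribution function $F$ of $\cY((x_i)_{i\in S})$ satisfies
\[
\|F-G\|_\infty\prec D/\sqrt p,\qquad |F-G|\le n^{-c'}\min(G,1-G)+n^{-3}.
\]
Both bounds are uniform over the populations that satisfy \eqref{eq:pop}.
\end{proposition}

\begin{lemma}\label{lem:cond}
Assume the conditions of Theorem~\ref{thm:main}(i), and let $\epsilon>0$ be small enough. There are $c'>0$ and events $\Omega_n$, determined by $(\hPsi_i)_{i\le n}$ and with $\Pb(\Omega_n)\to1$, such that the following holds conditionally on $(\hPsi_i)_{i\le n}$, uniformly on $\Omega_n$ and for every numbering of the blocks. If $n_b+\dots+n_B\ge n^{1-\epsilon}$, then w.o.p.\ the conditional distribution function $F_b$ of $Y_b$ given $S_1,\dots,S_{b-1}$ satisfies
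\begin{equation}\label{eq:cond}
\|F_b-G\|_\infty\le n^{3\epsilon-\gamma},\qquad |F_b-G|\le n^{-c'}\min(G,1-G)+n^{-3}.
\end{equation}
\end{lemma}

Any block can be numbered first. Hence, on $\Omega_n$, the bounds \eqref{eq:cond} also hold for the distribution of each $Y_b$ given $(\hPsi_i)_{i\le n}$ alone.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work conditionally on $(\hPsi_i)_{i\le n}$, on $\Omega_n$, with a small $\epsilon<1-\rho$. Choose $B''\asymp Bn^{-\epsilon}$ such that any $B''$ blocks contain at least $n^{1-\epsilon}$ observations, and put $B'=B-B''$. Lemma~\ref{lem:cond} applies to every $b\le B'$.

(i) Fix $t$ and number the blocks so that $a_b=1-G(t_b)$ is nonincreasing. Put $\eta=n^{-c'}$ and $A=\sum_{b\le B'}a_b$. By successive conditioning and \eqref{eq:cond}, the probability $\Pb(Y_b\le t_b\text{ for all }b\le B')$ lies, up to $O(n^{-2})$, between
\[
\prod_{b\le B'}(1-(1+\eta)a_b)_+\qquad\text{and}\qquad\prod_{b\le B'}(1-(1-\eta)a_b).
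\]
So does $\prod_{b\le B'}G(t_b)$. By telescoping, the two products differ by at most $2\eta Ae^{-(1-\eta)(A-1)}=O(\eta)$.

If $A\ge\ln n$, both terms in \eqref{eq:kol} are therefore $O(\eta+1/n)$. If $A<\ln n$, then $\sum_{b>B'}a_b\le AB''/B'=O(n^{-\epsilon}\ln n)$. Since $\Pb(Y_b>t_b)\le2a_b+n^{-3}$, the last $B''$ blocks then change both terms by $O(n^{-\epsilon}\ln n)$. All these bounds are uniform in $t$ and on $\Omega_n$, which proves \eqref{eq:kol}.

(ii) Let $V_1,\dots,V_B$ be independent uniform variables on $[0,1]$, independent of everything else, and put
\[
U_b=F_b(Y_b-)+V_b\{F_b(Y_b)-F_b(Y_b-)\},
\]
with $F_b(\infty)=G(\infty)=1$. This is Rosenblatt's transformation. Each $U_b$ is uniform given the past, so the $U_b$ are independent and uniform. Let $\chi_b=G^{-1}(U_b)$ and $\delta=n^{3\epsilon-\gamma}$. By \eqref{eq:cond}, w.o.p.\ $|G(Y_b)-U_b|\le\delta$ for all $b\le B'$. Hence
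\[
\sup_y\Big|\sum_{b\le B'}(\one_{Y_b\le y}-\one_{\chi_b\le y})\Big|\le\sup_u\#\{b:|U_b-u|\le\delta\}\prec1+B\delta ,
\]
where the last step is Chernoff's bound on a grid of mesh $\delta$.

Now apply the same construction to the last $B''$ blocks, numbered first. With the Dvoretzky--Kiefer--Wolfowitz inequality, it gives
\[
\sup_y\Big|\sum_{b>B'}(\one_{Y_b\le y}-G(y))\Big|\prec\sqrt{B''}+B\delta .
\]
That inequality gives the same bound with $\chi_b$ in place of $Y_b$. Therefore $\sqrt B\|\hF_B-\hF_B^0\|_\infty\prec n^{-\epsilon/2}+\sqrt B\delta$. As $B\asymp n^{1-\rho}$ and $\gamma>(1-\rho)/2$, this proves \eqref{eq:strong} when $\epsilon$ is small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the maximum test, take equal thresholds in \eqref{eq:kol}.

Let $\mathcal I=G^{-1}([n^{-2},1-n^{-2}])$, an interval of length $O(\sqrt{p\ln n})$. By the second bound in \eqref{eq:cond} and a union bound, with probability tending to one all the $Y_b$ and $\chi_b$ lie in $\mathcal I$. Then $\hF_B=\hF_B^0$ outside $\mathcal I$. We have $\int_{\mathcal I}dG/(G(1-G))\le4\ln n$ and $\sum_b(Y_b-\chi_b)=B\int_{\mathcal I}(\hF_B^0-\hF_B)\,dy$. By \eqref{eq:strong}, each of
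\[
\frac{\sum_b(Y_b-p)}{\sqrt{2pB}},\qquad \mathrm{KS},\qquad\sqrt{\mathrm{CvM}},\qquad\sqrt{\mathrm{AD}}
\]
thus changes by $O_\Pb(n^{-c}\sqrt{\ln n})$ when the $Y_b$ are replaced by the $\chi_b$. For the $\chi_b$, these statistics have their classical continuous limit laws.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{The model.} The parameter is a positive density $g$ on $(0,1)$, and the two weighted components are $xg(x)$ and $(1-x)g(x)$. The posterior vector is $(x,1-x)$ for every $g$. The true density and the target are $g=1$, so $\mathcal H_0$ holds.

Partition $(0,1)$ into consecutive intervals $A_0,\dots,A_p$ of lengths $a_0\ge1/4$ and $a_1,\dots,a_p$. Let $\mathsf O$ be an orthogonal $p\times p$ matrix with entries bounded by $\sqrt{2/p}$ and row sums $O(\sqrt{\ln n})$. By Hoeffding's inequality, such a matrix is obtained by multiplying the columns of the discrete cosine matrix by suitable signs. Take $\varphi_p=\mathsf O\,(\one_{A_j}/\sqrt{a_j})_{1\le j\le p}$. The covariance matrix of $\Psi_1$ has its eigenvalues in $[a_0,1]$. Each coordinate of $\Psi_1$ has $q$th moment $O(1+p^{-q/2}\sum_{j\ge1}a_j^{1-q/2})$, which is $O(p^r)$ provided that
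\begin{equation}\label{eq:cells}
\sum_{j\ge1}a_j^{1-q/2}=O(p^{q/2+r}).
\end{equation}
All the choices below satisfy \eqref{eq:cells}, because $\omega(q/2-1)=1+(1+s)(q/2-1)=q/2+r$.

The estimator is a deterministic density that gives mass $\widehat a_j$ to $A_j$. Then $\Xi_i=\mathsf O((a_j-\widehat a_j)/\sqrt{a_j})_{j\ge1}$ for all $i$. Item~3 of Assumptions~\ref{ass} holds if this vector has norm $o(1)$ and coordinates $O(n^{-\tau})$. Let $N_0,\dots,N_p$ be the cell counts of block $b$, and write $m=n_b$. If some $N_j$ is zero, then $Y_b=\infty$. Otherwise $Y_b$ equals
\[
\widetilde Y_b=2\sum_{j=0}^p\Big\{N_j\ln\frac{N_j}{m\widehat a_j}-N_j+m\widehat a_j\Big\},
\]
a sum of nonnegative terms. With the convention $0\ln0=0$, we always have $Y_b\ge\widetilde Y_b$. The counts of different blocks are independent.

Since $G(p+n^c\sqrt p)^B\to1$ for every $c>0$, part (i) follows once we show $\Pb(Y^\dagger>p+n^c\sqrt p)\to1$ for some $c>0$.

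\emph{Case 1: $\omega\kappa\ge\rho$.} Take $a_1=n^{-\rho}$, $a_j=1/(2p)$ for $j\ge2$, and $\widehat a=a$. Each block misses $A_1$ with probability bounded away from zero, so $\Pb(Y^\dagger=\infty)\to1$.

\emph{Case 2: $2\tau-\kappa\le\omega\kappa<\rho$.} Take $a_1=p^{-\omega}$, $\widehat a_1=e^{-n}$, and $\widehat a_j=a_j=1/(2p)$ for $j\ge2$. The vector $\Xi_i$ has norm at most $\sqrt{a_1}$ and coordinates $O(p^{-(\omega+1)/2})=O(n^{-\tau})$. Whether $N_1=0$ or $N_1\ge1$, we have $Y_b\ge2(n-\ln n-1)$. This suffices, since $\kappa<1$.

From now on \eqref{eq:hull} holds. We need the mean and variance of $\widetilde Y_b$ when $\widehat a=a$ and all $\mu_j=ma_j$ tend to infinity. For $v\ge-1$, Taylor's formula gives
\[
2\{(1+v)\ln(1+v)-v\}\ge v^2-v^3/3+v^4/6-v^5/10 .
\]
Insert $v=N_j/\mu_j-1$ and use the binomial central moments. This yields a one-sided form of the expansion of Williams \cite{Wil}:
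\begin{equation}\label{eq:wil}
\E\widetilde Y_b\ge p+\sum_{j=0}^p\Big\{\frac{1-a_j^2}{6\mu_j}-O(\mu_j^{-2})\Big\}.
\end{equation}
Raising $N_j$ from $k$ to $k+1$ changes $\widetilde Y_b$ by $2\int_k^{k+1}\ln(w/\mu_j)\,dw$. This is $O((|k-\mu_j|+1)/\mu_j)$ if $k\ge\mu_j/2$, and $O(\ln\mu_j)$ otherwise. For $k\sim\mathrm{Bin}(m-1,a_j)$ its second moment is thus $O(1/\mu_j)$. The Efron--Stein inequality gives $\mathrm{Var}\,\widetilde Y_b=O(m\sum_ja_j/\mu_j)=O(p)$.

\emph{Case 3: $\gamma=\gamma_1$.} Take $\widehat a_j=a_j=p^{-1-s}/2$ for $j\ge1$. Then $\mu_j\to\infty$, because $1+s<\omega$. By \eqref{eq:wil}, $\E\widetilde Y_b-p$ is at least of order $p^{2+s}/m\asymp n^{-\gamma}\sqrt p$.

\emph{Case 4: $\gamma=\gamma_2$.} Fix a small $\epsilon>0$ and let $\theta=n^{-(\tau-\kappa/2+\epsilon)}$, which tends to zero by \eqref{eq:hull}. Take $a_j=1/(2p)$ and $\widehat a_j=(1+\theta)a_j$ for $j\ge1$, so that $\widehat a_0=(1-\theta)a_0$. The vector $\Xi_i$ has norm $O(\theta)$ and coordinates $O(\theta\sqrt{\ln n/p})=O(n^{-\tau})$. Replacing $a$ by $\widehat a$ adds $-2\sum_{i\in S_b}\ln(1+\theta\sigma_i)$ to $\widetilde Y_b$, where the $\sigma_i=\mathrm{sign}(X_i-1/2)$ are independent fair signs. This term has variance $O(m\theta^2)$ and mean at least $m\theta^2\asymp n^{-\gamma-2\epsilon}\sqrt p$.

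\emph{Conclusion.} In Cases 3 and 4 there is $d\asymp n^{-\gamma-2\epsilon}\sqrt p$ such that the independent variables $\widetilde Y_b$ have mean at least $p+2d$ and variance $O(p+d)$.

If $\gamma<0$ and $\epsilon$ is small, Chebyshev's inequality gives $\Pb(Y_1>p+d)\to1$. This completes (i).

If $0<\gamma<(1-\rho)/2$ and $\epsilon$ is small, it gives $\sum_b(Y_b-p)\ge Bd\ge n^c\sqrt{pB}$ with probability tending to one, for some $c>0$. So the sum test rejects. Lemma~\ref{lem:cond} applies here, so with probability tending to one all the $Y_b$ lie in the interval $\mathcal I$ of the previous proof. On that event,
\[
\sum_b(Y_b-p)=B\int(G-\hF_B)\,dy=O(\sqrt{pB\ln n})\,\mathrm{KS}+O(\sqrt p).
\]
Hence $\mathrm{KS}\to\infty$ in probability, which proves (ii).
\end{proof}

\begin{remark}\label{rem:M}
Case 4 can be realized by minimizing an empirical loss in a fixed model. Use the densities $1+\theta\,\mathrm{sign}(x-1/2)$ with $|\theta|\le1/2$ and true value $\theta=0$. Append to $X$ an independent coordinate $X'=\theta+\xi$, with the same law in both components. Here $\xi$ is symmetric stable of index $1/(1-a)$, where $a=\tau-\kappa/2+\epsilon<1/2$. The loss $\theta^2-2\theta X'$ has the unique population minimizer $0$. Its empirical minimizer is a clipped sample mean, which is distributed as $n^{-a}\xi$ before clipping and is independent of the cell counts. The argument of Case 4 applies conditionally on it.
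\end{remark}

\section{Proofs of technical results}\label{app:tech}

We use Bernstein's inequality in the following form. Consider symmetric random matrices $A_i$ of dimension at most $n$, either independent or sampled without replacement. If $\|A_i\|_{sp}\le a$ and $\|\sum\E A_i^2\|_{sp}\le v$, then $\|\sum(A_i-\E A_i)\|_{sp}\prec\sqrt v+a$ \cite{Tropp,Hoe,GN}.

\begin{proof}[Proof of Lemma~\ref{lem:cond}, given Proposition~\ref{prop}]
Let $H=n^{3\epsilon}p^\omega$, so that $p^{q/2+r}H^{1-q/2}\le n^{-3\epsilon}$. For small $\epsilon$, \eqref{eq:hull} shows that $H/n^{1-\epsilon}$ is bounded by a negative power of $n$.

By item~2 of Assumptions~\ref{ass}, $\E[\|\Psi_1\|^2\one_{\|\Psi_1\|^2>H}]\to0$. Bernstein's inequality for the truncated vectors shows that the smallest eigenvalue of $\frac1n\sum\Psi_i\Psi_i^\top$ exceeds a positive constant with probability tending to one. By item~3, the same is true of $\widetilde\Sigma=\frac1n\sum\hPsi_i\hPsi_i^\top$. Under $\mathcal H_0$, $\|\frac1n\sum\Psi_i\|^2=O_\Pb(p/n)$. Since $\tau\le1/2$, on events $\Omega_n$ of probability tending to one the vectors $v_i=\widetilde\Sigma^{-1/2}\hPsi_i$ satisfy
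\[
\frac1n\sum v_iv_i^\top=I,\qquad \frac1n\sum\|v_i\|^q\le p^{q/2+r}\ln n,\qquad \Big\|\frac1n\sum v_i\Big\|^2\le pn^{-2\tau}\ln n .
\]
By H\"older's and Markov's inequalities,
\[
\frac1n\sum\|v_i\|^4\prec p^{2+s},\qquad \frac1n\sum\|v_i\|^2\one_{\|v_i\|^2>H}\prec n^{-3\epsilon}.
\]

The set $\mathcal R=S_b\cup\dots\cup S_B$ is a simple random sample of size $N\ge n^{1-\epsilon}$. Bernstein's inequality, after truncation at $H$, gives $\Sigma_{\mathcal R}:=\frac1N\sum_{\mathcal R}v_iv_i^\top\succeq I/2$ w.o.p. The coordinates of the $v_i$ are bounded by $\sqrt n$. Applied to each coordinate, the same inequality gives
\[
\Big\|\frac1N\sum_{\mathcal R}v_i\Big\|^2\prec pn^{-2\tau}+pn/N^2\le2pn^{2\epsilon-2\tau}.
\]
Given $S_1,\dots,S_{b-1}$, the block $S_b$ is a simple random sample of size $m=n_b$ from $\mathcal R$. Take $x_i=(m\Sigma_{\mathcal R})^{-1/2}v_i$ for $i\in\mathcal R$, and $\ell=2H/m$. Then $P(xx^\top)=I$ and $h(x_i)\le2\|v_i\|^2/m$. An average of nonnegative numbers over $\mathcal R$ is at most $n^\epsilon$ times their average over all indices. Hence
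\[
D\prec n^{2\epsilon-\gamma}\sqrt p,\qquad P(h\one_{h>\ell})\prec n^{-2\epsilon},\qquad
\ell(1+\|\nu\|^2)\prec n^{5\epsilon}(n^{\omega\kappa-\rho}+n^{\omega\kappa+\kappa-2\tau}).
\]
For small $\epsilon$, \eqref{eq:pop} thus holds w.o.p.\ with $c=\epsilon$, and Proposition~\ref{prop} gives \eqref{eq:cond}.
\end{proof}

It remains to prove Proposition~\ref{prop}. In Sections~\ref{sec:swap} to~\ref{sec:high} we assume \eqref{eq:pop} and, in addition,
\begin{equation}\label{eq:bdd}
\max_{i\le N}h(x_i)\le n^{-c}.
\end{equation}
This condition is removed in Section~\ref{sec:end}. Inequalities between random quantities are understood to hold w.o.p. Since $Ph=p$ and $P1=m$, we have $D\ge Ph^2\ge p^2/m$. Define
\[
Z=\hP x-\nu,\quad Q=\|Z\|^2,\quad u(x)=x^\top Z,\quad \hS=\hP(xx^\top),\quad \Gamma=\hS-I,
\]
\[
R=2\nu^\top Z-Z^\top\Gamma Z+\tfrac23\hP u^3,\qquad \cE=D+\hP h^2+\|\Gamma\|_F^2+\|\Gamma Z\|^2 .
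\]
We write $h_i=h(x_i)$ and $u_i=u(x_i)$.

\subsection{Exchanges and concentration}\label{sec:swap}

For $i\in S$ and $j\notin S$, let $f'$ be the value of a statistic $f$ after $i$ is replaced by $j$, and let $\Delta f=f'-f$. Put
\[
y=\Delta Z=x_j-x_i,\qquad \bar h=h_i+h_j,\qquad \av{A}=\frac1{2N}\sum_{i\in S,\,j\notin S}A_{ij},\qquad M=\av{yy^\top}.
\]
For a function $k$ of one observation,
\begin{equation}\label{eq:one}
\av{k(x_i)}=\tfrac12(1-m/N)\hP k,\qquad \av{k(x_j)}=\tfrac12(Pk-(m/N)\hP k).
\end{equation}
In particular, $\av{\bar h^2}\le D+\hP h^2$.

The expectation $\E\av A$ is unchanged when the samples before and after the exchange swap roles. We call this \emph{reversibility}. It gives
\begin{equation}\label{eq:rev}
\E\av{\Delta f\,\Delta g}=-2\E[\av{\Delta f}\,g].
\end{equation}
For $f=\hP k-Pk$, \eqref{eq:one} gives $2\av{\Delta f}=-f$. Hence, for such $f$ and every $g$,
\begin{equation}\label{eq:ibp}
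\E[fg]=\E\av{\Delta f\,\Delta g}.
\end{equation}

The Laplacian of the graph of exchanges has spectral gap $N$ \cite{DS}. For vector-valued $f$ this means
\begin{equation}\label{eq:poin}
\E\|f-\E f\|^2\le\E\av{\|\Delta f\|^2}.
\end{equation}
A standard argument extends this to higher moments. Let $\E f=0$ and $V=\av{\|\Delta f\|^2}$, and apply \eqref{eq:poin} to $g=\|f\|^{k/2}$ with $k\ge4$. By reversibility,
\[
\E\av{(\Delta g)^2}=2\E\av{(g-g')_+^2}\le\tfrac12k^2\,\E[\|f\|^{k-2}V].
\]
H\"older's inequality then gives $\|f\|_{L^k}^2\le\|f\|^2_{L^{k/2}}+\frac12k^2\|V\|_{L^{k/2}}$. By induction over powers of two, $\|f\|_{L^k}^2\le C_k\|V\|_{L^{k/2}}$. So, for polynomially bounded $f$ and deterministic $v\ge1/n$,
\begin{equation}\label{eq:conc}
\av{\|\Delta f\|^2}\prec v\quad\Longrightarrow\quad\|f-\E f\|^2\prec v .
\end{equation}

Bernstein's inequality gives $v^\top Z\prec\|v\|$ for deterministic vectors $v$, and $\hP k-Pk\prec1+\sqrt{Pk^2}$ for $|k|\le1$. Together with its matrix form, this yields
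\begin{equation}\label{eq:basic}
u_i\prec\sqrt{h_i}\ \ (i\le N),\quad Q\prec p,\quad \|\Gamma\|_{sp}\prec n^{-c/2},\quad \tr\Gamma\prec1+\sqrt D,\quad \hP h^2\prec1+D .
\end{equation}
By the Cauchy--Schwarz inequality, for every real function $k$,
\begin{equation}\label{eq:bessel}
\|P(kx)\|^2\le Pk^2,\qquad\|\hP(kx)\|^2\le2\hP k^2 .
\end{equation}
Put $\mathbf a=\hP x$ and $\mathbf b=N^{-1}\sum_{j\notin S}x_j=\nu/m-\mathbf a/N$. Then $\|\mathbf a\|\prec\sqrt p$ and $\|\mathbf b\|\prec\sqrt p/m$. From \eqref{eq:one},
\begin{equation}\label{eq:M}
M=I+\tfrac12\Gamma-M_0,\qquad M_0=\tfrac mN\hS+\tfrac12(\mathbf{ab}^\top+\mathbf{ba}^\top),\qquad\|M_0\|_{sp}\prec\tfrac mN+\tfrac pm\le\tfrac Dp .
\end{equation}
It follows that $\|M-I\|_{sp}\prec n^{-c/2}$ and $\|M-I\|_F^2+\|(M-I)Z\|^2\prec\cE$.

\begin{lemma}\label{lem:E}
We have $\E\cE\prec D$ and $\cE\prec1+D$.
\end{lemma}
\begin{proof}
Both bounds hold for $\hP h^2$. Since $\E\Gamma=0$ and $\|\Delta\Gamma\|_F\le\bar h$, they hold for $\|\Gamma\|_F^2$ by \eqref{eq:poin} and \eqref{eq:conc}. Next,
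\begin{equation}\label{eq:GZ}
\Delta(\Gamma Z)=\Gamma y+(x_jx_j^\top-x_ix_i^\top)(Z+y),
\end{equation}
and the last term has norm $O_\prec(\bar h)$. So $\av{\|\Delta(\Gamma Z)\|^2}\prec\|\Gamma\|_F^2+\av{\bar h^2}$. The covariance formula for simple random sampling gives $\E[\Gamma Z]=\frac{N-m}{N-1}(P(hx)-\nu/m)$, whose squared norm is at most $2D$ by \eqref{eq:bessel}. Apply \eqref{eq:poin} and \eqref{eq:conc} again.
\end{proof}

\subsection{Low frequencies}

When $D<1$, the remainder $R$ can be as large as $\sqrt D$. The next lemma shows that its effect on the characteristic function is nevertheless only of order $D$.

\begin{lemma}\label{lem:low}
Uniformly in $|t|\le1$,
\[
\E[Re^{\ii tQ}]\prec D,\qquad \E e^{\ii tQ}-(1-2\ii t)^{-p/2}\prec|t|D .
\]
Moreover, $\E R^2\prec D+D^2$ and $R\prec1+D$.
\end{lemma}

\begin{proof}
Let $z=\ii t$ and $\se=e^{zQ}$. Write $U\equiv V$ if $\E[(U-V)\se]\prec D$. By Lemma~\ref{lem:E}, terms that are $O_\prec(\cE)$ can be discarded. We have $\Delta Q=2y^\top Z+\|y\|^2\prec\bar h^{1/2}$, and therefore
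\begin{equation}\label{eq:de}
\Delta\se=\se\,\{2z\,y^\top Z+O_\prec(\bar h)\}.
\end{equation}

\emph{Step 1: integration by parts.} Let $g$ be a polynomially bounded vector statistic with $\|g\|^2\prec\cE$. By \eqref{eq:ibp},
\[
\E[Z^\top g\,\se]=\E\av{(y^\top\Delta g)\se'}+\E\av{(y^\top g)\Delta\se}.
\]
Reversibility replaces $\se'$ by $\se$ in the first term. In the second term we use \eqref{eq:de}, together with
\[
\av{|y^\top g|\bar h}\le(g^\top Mg\,\av{\bar h^2})^{1/2}\prec\cE,\qquad g^\top MZ=g^\top Z+O_\prec(\cE).
\]
This gives
\begin{equation}\label{eq:div}
(1-2z)\,Z^\top g\equiv\av{y^\top\Delta g}.
\end{equation}
Note that $|1-2z|\ge1$.

\emph{Step 2: elementary terms.} Take $g=\nu$, $g=P(hx)$ and $g=\hP(hx)$, as \eqref{eq:bessel} permits. In each case $y^\top\Delta g=O(\bar h^2)$, so
\[
\nu^\top Z\equiv P(hu)\equiv\hP(hu)\equiv0 .
\]
By \eqref{eq:one}, $\av{h_iu_i}\equiv\av{h_ju_j}\equiv0$. The four mixed terms are
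\begin{align*}
2\av{h_iu_j}&=(\hP h)\,\mathbf b^\top Z,& 2\av{h_ju_i}&=(p/m-\hP h/N)\,\mathbf a^\top Z,\\
2\av{(x_i^\top x_j)u_i}&=\mathbf b^\top\hS Z,& 2\av{(x_i^\top x_j)u_j}&=\mathbf a^\top(I/m-\hS/N)Z .
\end{align*}
Each is $O_\prec(p^2/m)$, and $p^2/m\le D$. Thus
\begin{equation}\label{eq:mixed}
\av{(x_{k}^\top x_{l})\,u_{l'}}\equiv0\qquad\text{for every choice of }k,l,l'\text{ among }i,j .
\end{equation}
Now apply \eqref{eq:ibp} to $\tr\Gamma=\hP h-Ph$. With \eqref{eq:de} and \eqref{eq:mixed},
\[
\tr\Gamma\equiv2z\av{(h_j-h_i)(u_j-u_i)}\equiv0 .
\]

\emph{Step 3: the other two terms of $R$.} For $g=\Gamma Z$, \eqref{eq:GZ} gives
\[
\av{y^\top\Delta g}=\tr(\Gamma M)+\av{(y^\top x_j)u_j-(y^\top x_i)u_i}+O(\av{\bar h^2}).
\]
Here $\tr(\Gamma M)=\tr\Gamma+O_\prec(\cE)$. So $Z^\top\Gamma Z\equiv0$, by Step 2 and \eqref{eq:div}.

For $g=\hP(u^2x)$, we have $\|g\|^2\le2\hP u^4\prec\cE$ and
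\[
y^\top\Delta g=\hP\{2u(x^\top y)^2+(x^\top y)^3\}+O_\prec(\bar h^2).
\]
Hence
\[
\av{y^\top\Delta g}=2\hP(hu)+2\tr\{(M-I)\hP(uxx^\top)\}+\av{\hP(x^\top y)^3}+O_\prec(\cE).
\]
The second and third terms are $O_\prec(\cE)$, because
\[
\|\hP(uxx^\top)\|_F^2=\sum_{k,l\in S}u_ku_l(x_k^\top x_l)^2\le\sum_{k,l\in S}u_k^2(x_k^\top x_l)^2\le2\hP(u^2h)\prec\cE,
\]
\[
\av{\hP|x^\top y|^3}\le\av{\hP\{(x^\top y)^2(h+\|y\|^2)\}}\le\|M\|_{sp}\hP h^2+\|\hS\|_{sp}\av{\|y\|^4}\prec\cE .
\]
So $\hP u^3\equiv0$, and we have proved $R\equiv0$.

\emph{Step 4: the characteristic function of $Q$.} We have $\av{\Delta Q}=\tr M-Q$. By \eqref{eq:rev},
\[
2\E[(Q-\tr M)\se]=\E\av{\Delta Q\,\Delta\se}.
\]
The trapezoidal rule gives $\Delta\se=\frac z2(\se+\se')\Delta Q+O(|\Delta Q|^3)$. By reversibility, $2(Q-\tr M)\equiv z\av{(\Delta Q)^2}$. Now
\[
(\Delta Q)^2=4(y^\top Z)^2+2\|y\|^2\Delta Q-\|y\|^4,
\]
and reversibility also gives $\E\av{\|y\|^2\Delta Q\,\se}=-\frac12\E\av{\|y\|^2\Delta Q\,\Delta\se}\prec D$. Thus $Q-\tr M\equiv2zZ^\top MZ$. By \eqref{eq:M} and Steps 2 and 3, $\tr M\equiv p$ and $Z^\top MZ\equiv Q$. So $(1-2z)Q\equiv p$.

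Let $\phi(t)=\E e^{\ii tQ}$ and $\phi_0(t)=(1-2\ii t)^{-p/2}$. The last relation says that $\phi_0\frac d{dt}(\phi/\phi_0)\prec D$. Since $|\phi_0|$ decreases in $|t|$, integration gives $\phi-\phi_0\prec|t|D$.

\emph{Step 5: the size of $R$.} Taking $t=0$ gives $\E R\prec D$. Expanding and using \eqref{eq:basic},
\[
\Delta R=2y^\top\{\nu-\Gamma Z+\hP(u^2x)\}+O_\prec(\bar h).
\]
So $\av{(\Delta R)^2}\prec\cE$. We conclude by \eqref{eq:poin}, \eqref{eq:conc} and Lemma~\ref{lem:E}.
\end{proof}

\subsection{Expansion of the empirical likelihood ratio}

Let $L$ be a deterministic family of at most $\ln n$ additional vectors, each of norm at most $n$. Let $Y_L$ be the statistic $\cY$ of the vectors $(x_i)_{i\in S}$ together with those of $L$.

\begin{lemma}\label{lem:exp}
(a) Uniformly in $L$, $Y_L-Q\prec1+D$.

(b) If $D\le1$, there is a polynomial $T$ of bounded degree in the indicators $\one_{i\in S}$, bounded by a power of $n$, such that $|Y_\emptyset-T|\le n^{-2}$ w.o.p.\ and $T=Q+R+O_\prec(\cE)$.
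\end{lemma}

\begin{proof}
Let $\cL(\lambda)=2\hP\ln(1+x^\top\lambda)$, and let $\mathcal B$ be the ball with center $Z$ and radius $n^{c/4}$. On $\mathcal B$ we have $|x_i^\top\lambda|\le2n^{-c/4}$ and $\|\nabla^2\cL+2I\|_{sp}=O(n^{-c/4})$. By Taylor's formula and \eqref{eq:bessel},
\begin{equation}\label{eq:LZ}
\cL(Z)=Q+R+O_\prec(\cE),\qquad
\|\nabla\cL(Z)\|^2=4\Big\|\nu-\Gamma Z+\hP\frac{u^2x}{1+u}\Big\|^2\prec\cE .
\end{equation}

\emph{Proof of (b).} The map $\lambda\mapsto\lambda+\frac12\nabla\cL(\lambda)$ is $O(n^{-c/4})$-Lipschitz on $\mathcal B$ and moves $Z$ by $O_\prec(1)$. So it maps $\mathcal B$ into the concentric ball of half the radius. It has a fixed point $\lambda^*$ with $\|\lambda^*-Z\|\le\|\nabla\cL(Z)\|$. By concavity and \eqref{eq:LZ},
\[
Y_\emptyset=\cL(\lambda^*)=Q+R+O_\prec(\cE).
\]
Define $\cL_k$ by replacing $\ln(1+\cdot)$ with its Taylor polynomial of degree $k$. On $\mathcal B$ this changes $\cL$ and $\nabla\cL$ by $O(n^{1-ck/4})$. Start from $\lambda_0=Z$ and set $\lambda_{l+1}=\lambda_l+\frac12\nabla\cL_k(\lambda_l)$. For a large fixed $k$, the iterates stay in $\mathcal B$ and $\|\lambda_k-\lambda^*\|=O(n^{1-ck/4})$. Since $\|\nabla\cL\|=O(n)$ on $\mathcal B$, the polynomial $T=\cL_k(\lambda_k)$ has the required properties when $k>16/c$.

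\emph{Lower bound in (a).} Let $\lambda$ be the projection of $Z$ on the orthogonal complement of $L$. Then $\|\lambda-Z\|\prec1$, so $Y_L\ge\cL(\lambda)\ge\cL(Z)-O_\prec(1+D)$. Now use \eqref{eq:LZ} and Lemmas~\ref{lem:E} and~\ref{lem:low}.

\emph{Upper bound in (a).} For $w>0$ and $v>-1$, we have $\ln(1+v)\le w(1+v)-1-\ln w$. So any positive weights on $S$ and $L$ with $\sum w_ix_i=0$ give
\begin{equation}\label{eq:dual}
Y_L\le2\sum(w_i-1-\ln w_i).
\end{equation}
We first construct numbers $(\alpha_i)_{i\in S}$ and a vector $v_0$ with $\|v_0\|\le1/2$ such that
\begin{equation}\label{eq:alpha}
\sum_{i\in S}\alpha_ix_i=Z-v_0,\qquad\max_i|\alpha_i|\prec n^{-c/2},\qquad\sum_{i\in S}(\alpha_i-u_i)^2\prec1+D .
\end{equation}
We use the usual decoupling device of averaging over random halves. Split $S$ into $A$ and $A'$ by independent fair coins. Put $Z_A=\sum_{i\in A}(x_i-\nu/m)$, define $Z_{A'}$ likewise, and let $\hS_A=\sum_{i\in A}x_ix_i^\top$. Given $S$, both $2Z_A-Z$ and $2\hS_A-\hS$ are sums with independent random signs. The Khintchine and Bernstein inequalities, with Lemma~\ref{lem:E}, give
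\[
\|Z_A\|^2\prec p,\qquad\|2\hS_A-I\|_{sp}\prec n^{-c/2},\qquad\|2\hS_A-I\|_F^2\prec1+D .
\]
Let $V_A=\hS_A^{-1}$ if $\hS_A\succeq I/4$, and $V_A=0$ otherwise. Then $\|V_A\|_{sp}\le4$ and $\|V_A-2I\|_F^2\prec1+D$.

Given $A$ alone, $A'$ is a simple random sample from the complement of $A$. The conditional mean of $Z_{A'}$ is $-\frac{m-|A|}{N-|A|}Z_A$. Its norm is $O_\prec(\sqrt p\,m/N)$, and $\sqrt p\,m/N\le1$. By Bernstein's inequality, $v^\top Z_{A'}\prec\|v\|$ for every vector $v$ that is a function of $A$. In particular,
\begin{equation}\label{eq:dec}
x_i^\top V_AZ_{A'}\prec n^{-c/2},\qquad\|(V_A-2I)Z_{A'}\|^2\prec1+D .
\end{equation}
Define
\[
\alpha_i=\E[2\,\one_{i\in A}\,x_i^\top V_AZ_{A'}\mid S],\qquad v_0=\E[2Z_{A'}\one_{V_A=0}\mid S].
\]
Since $\E[2Z_{A'}\mid S]=Z$ and $V_A\ne0$ w.o.p., we have $\|v_0\|\le1/2$ and the first relation in \eqref{eq:alpha}. The second follows from \eqref{eq:dec}. If $V_A$ is replaced by $2I$ in the definition of $\alpha_i$, the result is exactly $u_i-h_i+x_i^\top\nu/m$. By Jensen's inequality and \eqref{eq:dec}, the sum of the squares of the changes is $O_\prec(1+D)$. As $\hP h^2\prec1+D$, the third relation follows.

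Next we correct the remaining error using short vectors only. By \eqref{eq:pop} and Bernstein's inequality, $\hS_0=\hP(xx^\top\one_{h\le\ell})\succeq I/2$. Put
\[
v_L=n^{-2}\sum_{x\in L}x,\qquad v=\nu+v_0+v_L,\qquad\beta_i=\one_{h_i\le\ell}\,x_i^\top\hS_0^{-1}v .
\]
Then $\sum_S\beta_ix_i=v$ and $\sum_S\beta_i^2\le2\|v\|^2$. Also $|\beta_i|\le2\sqrt\ell(1+\|\nu\|)=o(1)$.

Give weight $n^{-2}$ to the vectors of $L$ and weight $w_i=1-\alpha_i-\beta_i$ to $i\in S$. These weights are positive, and the weighted sum of the vectors is zero. The vectors of $L$ contribute $O(\ln^2n)$ to \eqref{eq:dual}. For $i\in S$, write $w_i=1-u_i-\zeta_i$. Then
\[
\max_i|\zeta_i|=o(1),\qquad\sum_S\zeta_i^2\prec1+D,\qquad\sum_S\zeta_ix_i=\nu-\Gamma Z+v_L .
\]
Therefore
\[
2\sum_S(w_i-1-\ln w_i)=\sum_S\{u_i^2+2u_i\zeta_i+\tfrac23u_i^3+O(u_i^4+\zeta_i^2)\}=Q+R+O_\prec(1+D).
\]
Since $R\prec1+D$, the upper bound follows.
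\end{proof}

\subsection{High frequencies}\label{sec:high}

From now on, $T$ is the polynomial of Lemma~\ref{lem:exp}(b) if $D\le1$, and $T=Q$ if $D>1$. In both cases $T-Q\prec1$. We use hypercontractivity: a polynomial $f$ of degree $d$ in independent fair signs satisfies $\|f\|_{L^k}\le(k-1)^{d/2}\|f\|_{L^2}$ for $k\ge2$ \cite[Theorem 9.21]{OD}.

\begin{lemma}\label{lem:high}
For all $\epsilon\in(0,c/8)$ and $A>0$, we have $\E e^{\ii tT}=O(n^{-A})$ uniformly in $n^\epsilon/\sqrt p\le|t|\le1/D$.
\end{lemma}

\begin{proof}
\emph{Step 1: random signs.} Note that $m=o(N)$. Draw $2m$ vectors without replacement and arrange them in pairs $(x_j^+,x_j^-)$. Generate $S$ by picking one member of each pair according to independent fair signs $\sigma_j$. Given the pairs, $T$ is a polynomial of bounded degree in $\sigma$, and $Z=Z_0+\sum_j\sigma_jd_j$, where $d_j=(x_j^+-x_j^-)/2$ and $Z_0$ is fixed. Let
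\[
J_0=\{j:\|d_j\|^2\le16D/p\},\qquad C_0=\sum_{j\in J_0}d_jd_j^\top .
\]
We claim that w.o.p.\ the pairs satisfy
\begin{equation}\label{eq:pairs}
\E_\sigma(T-Q)^2\le\sqrt p,\qquad C_0\preceq2I,\qquad\tr C_0\ge p/4 .
\end{equation}
The first bound follows from $T-Q\prec1$. The second follows from \eqref{eq:basic}, applied to the samples $(x_j^+)$ and $(x_j^-)$.

For the third, let $e_j=|x_j^{+\top}x_j^-|\in[0,1]$. Given the earlier pairs, $e_j$ has second moment at most $2N^{-2}\sum_{k,l\le N}(x_k^\top x_l)^2=2p/m^2$. Hence $\E\exp(\sum e_j)\le\exp(2\sqrt{2p})$, and $\sum e_j\le4\sqrt p$ w.o.p. With \eqref{eq:basic}, this gives $\sum_j\|d_j\|^2=p/2+o(p)$. Moreover, $\|d_j\|^2\le\max(h(x_j^+),h(x_j^-))$ and $P(h\one_{h>16D/p})\le p/16$. By Bernstein's inequality, the indices outside $J_0$ contribute at most $p/8+o(p)$. This proves \eqref{eq:pairs}. We now fix pairs that satisfy it.

\emph{Step 2: two sets of signs.} Let $\vartheta=n^\epsilon/(2|t|\sqrt p)\le1/2$. Since $|t|\le1/D$, we have $\|d_j\|^2\le\vartheta/\sqrt p$ on $J_0$ for large $n$. Independently for each $j\in J_0$, place $j$ in $J_1$, in $J_2$ or in neither, with probabilities $\vartheta$, $\vartheta$ and $1-2\vartheta$. Let $C_l=\sum_{j\in J_l}d_jd_j^\top$. Bernstein's inequality gives $\|C_l-\vartheta C_0\|_{sp}\prec\vartheta p^{-1/4}$ for $l=1,2$. Also $\tr C_0^2\ge(\tr C_0)^2/p\ge p/16$. So w.o.p.
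\begin{equation}\label{eq:C}
\|C_1\|_{sp},\ \|C_2\|_{sp}\le3\vartheta,\qquad\tr(C_1C_2)\ge\vartheta^2p/17 .
\end{equation}
Expand $T-Q$ in multilinear monomials of $\sigma$. Let $T_2$ be the sum of the terms that contain at least two signs from $J_1\cup J_2$. Each term is retained with probability $O(\vartheta^2)$. By Parseval's identity, \eqref{eq:pairs} and Markov's inequality, $\E_\sigma T_2^2=O(\vartheta^2\sqrt p)$ with probability at least $1/2$. We can therefore fix $J_1$ and $J_2$ such that \eqref{eq:C} holds and
\begin{equation}\label{eq:T2}
\|tT_2\|_{L^2}=O(n^\epsilon p^{-1/4})=O(n^{-c/8}).
\end{equation}
Only the signs are random from now on.

\emph{Step 3: removing $T_2$.} Replace $e^{\ii tT_2}$ by its Taylor polynomial of a fixed order $k$. By \eqref{eq:T2} and hypercontractivity, the error in $L^1$ is $O(n^{-ck/8})$. The Taylor polynomial has bounded degree in $\sigma$ and bounded $L^2$ norm. So the absolute values of its coefficients add up to at most a power of $n$. It thus suffices to show that $\E[\psi e^{\ii t(T-T_2)}]$ is smaller than every power of $n$, uniformly over monomials $\psi$.

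\emph{Step 4: symmetrization.} Condition on the signs outside $J_1\cup J_2$, and put $U_l=\sum_{j\in J_l}\sigma_jd_j$. Then
\[
\psi e^{\ii t(T-T_2)}=f_1f_2\,e^{2\ii tU_1^\top U_2},
\]
where $f_l$ has modulus one and depends only on the signs in $J_l$. Let $\widetilde U_l$ be the difference of two independent copies of $U_l$. Two applications of the Cauchy--Schwarz inequality give
\[
\big|\E[f_1f_2e^{2\ii tU_1^\top U_2}]\big|^4\le\E e^{2\ii t\widetilde U_1^\top\widetilde U_2}=\E\prod_{j\in J_1}\cos^2(2t\,d_j^\top\widetilde U_2).
\]
For $j\in J_1$ we have $t\,d_j^\top\widetilde U_2\prec|t|(d_j^\top C_2d_j)^{1/2}=O(n^\epsilon p^{-3/4})$. So w.o.p.\ all the arguments of the cosines lie in $[-1,1]$, and the product is at most $\exp(-4t^2\widetilde U_2^\top C_1\widetilde U_2)$.

This quadratic form has mean $2\tr(C_1C_2)$ and variance $O(\tr\{(C_1C_2)^2\})=O(\vartheta^4p)$. By \eqref{eq:C} and hypercontractivity, it exceeds $\vartheta^2p/17$ w.o.p. The product is then at most $\exp(-n^{2\epsilon}/17)$, which proves the lemma.
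\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{sec:end}

\emph{Step 1: absolute error under \eqref{eq:bdd}.} The density of $G$ is $O(p^{-1/2})$. By Esseen's smoothing inequality, the Kolmogorov distance between the law of $T$ and $G$ is at most a constant times
\[
\int_{-1/D}^{1/D}\big|\E e^{\ii tT}-(1-2\ii t)^{-p/2}\big|\frac{dt}{|t|}+\frac D{\sqrt p}.
\]
For $|t|\le n^\epsilon/\sqrt p$, the difference of the characteristic functions is $O_\prec(|t|D)$. If $D>1$, this is Lemma~\ref{lem:low}. If $D\le1$, it follows from Lemmas~\ref{lem:E} to~\ref{lem:exp} and
\[
\E e^{\ii tT}=\E e^{\ii tQ}+\ii t\,\E[Re^{\ii tQ}]+O(t^2\E R^2)+O_\prec(|t|\E\cE).
\]
For larger $|t|$, both characteristic functions are smaller than every power of $n$, the first by Lemma~\ref{lem:high}. As $\epsilon$ is arbitrary, the distance is $O_\prec(D/\sqrt p)$. Let $F_L$ be the distribution function of $Y_L$. Lemma~\ref{lem:exp} now gives
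\begin{equation}\label{eq:abs}
\|F_\emptyset-G\|_\infty\prec D/\sqrt p,\qquad\|F_L-G\|_\infty\prec(1+D)/\sqrt p .
\end{equation}

\emph{Step 2: relative error under \eqref{eq:bdd}.} We use \cite[Corollary 2.1]{FK}. It concerns an exchangeable pair $(W,W')$ with finite moments, a $\sigma$-field $\mathcal G\supset\sigma(W)$ and a number $a>0$. With $m_l=a^{-1}\E[(W'-W)^l\mid\mathcal G]$, it bounds the Wasserstein distance of order $k$ between $W$ and the standard normal law by
\[
C\big(\|m_1+W\|_{L^k}+\sqrt k\,\|m_2/2-1\|_{L^k}+k\|m_4\|_{L^k}^{1/2}\big).
\]
Take $W=(Q-p)/\sqrt{2p}$, obtain $W'$ by a uniform exchange, and let $\mathcal G=\sigma(S)$ and $a=2N/(m(N-m))$. Then $m_l=\av{(\Delta W)^l}$. By \eqref{eq:basic} and \eqref{eq:M},
\[
\av{\Delta Q}=p-Q+O_\prec(1+D),\qquad\av{(\Delta Q)^2}=4Q+O_\prec(n^{-c/2}p),\qquad\av{(\Delta Q)^4}\prec1+D .
\]
Since $\E\av{\Delta Q}=0$, the first two relations and \eqref{eq:conc} give $Q-p\prec\sqrt p$. So the Wasserstein distance is $O_\prec(n^{-c/2})$ for every fixed $k$.

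Let $\Phi$ be the standard normal distribution function. By Markov's inequality with $k$ large and Lemma~\ref{lem:exp}(a), for all $w$,
\[
\Phi(w-n^{-c/3})-n^{-4}\le F_L(p+w\sqrt{2p})\le\Phi(w+n^{-c/3})+n^{-4}.
\]
For $|w|\le4\sqrt{\ln n}$, the shift by $n^{-c/3}$ changes each normal tail by a factor $1+O_\prec(n^{-c/3})$. By Cram\'er's theorem, the tails of $G(p+w\sqrt{2p})$ equal the normal ones up to a factor $1+O((1+|w|^3)/\sqrt p)$ in this range. Beyond it, the outer tails of $F_L$ and $G$ are $O(n^{-4})$ by monotonicity. Hence
\begin{equation}\label{eq:rel}
|F_L-G|\le n^{-c/4}\min(G,1-G)+O(n^{-4}).
\end{equation}

\emph{Step 3: removing \eqref{eq:bdd}.} Assume only \eqref{eq:pop}, and fix $\eta\in(0,c/2)$. Call $x_i$ large if $h_i>n^{-\eta}$, and small otherwise. Let $L$ be the family of large vectors in the sample. Since $\ell<n^{-\eta}$, its expected size satisfies
\[
k_0=P\one_{h>n^{-\eta}}\le\min(n^{\eta-c},\,n^{2\eta}D).
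\]
We have $\Pb(|L|\ge k)\le k_0^k$, so $|L|\le\ln n$ w.o.p.

Condition on such an $L$. The rest of the sample is a simple random sample of size $m-|L|$ from the small vectors. For this new population, the functional $P$ becomes
\[
\widetilde Pk=\frac{m-|L|}{m-k_0}\,P(k\one_{h\le n^{-\eta}}).
\]
By \eqref{eq:pop}, $\widetilde P(xx^\top)=I+o(1)$ in spectral norm. By the Cauchy--Schwarz inequality, $\|P(x\one_{h>n^{-\eta}})\|^2\le k_0n^{-c}\le D$.

Multiply all vectors by $\widetilde P(xx^\top)^{-1/2}$, which does not change $\cY$. The value of $D$ for the new population is at most a constant times the old one. The new population satisfies \eqref{eq:pop} and \eqref{eq:bdd} with $\eta/2$ in place of $c$ and $2\ell$ in place of $\ell$. The vectors of $L$ have squared norm at most $2pN/m\le n^2$. So \eqref{eq:abs} and \eqref{eq:rel} apply conditionally on $L$.

Averaging \eqref{eq:rel} over $L$, with $\eta=c/4$, proves the second bound of the proposition. Averaging \eqref{eq:abs} gives
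\[
\sqrt p\,\|F-G\|_\infty\prec D+\min(1,k_0)(1+D)\le3n^{2\eta}D .
\]
Since $\eta$ can be arbitrarily small, the first bound follows. \qed

\end{document}
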